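\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Which stable rules Nash implement the stable matchings in a many-to-one market with substitutable choice functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a many-to-one matching market in which workers report preferences strategically and firms have public, substitutable and consistent choice functions. We characterize the stable rules that implement the stable correspondence in Nash equilibrium. The firm-optimal rule is always one of them, so the law of aggregate demand can be removed from a theorem of Juarez, Manasero and Oviedo. When that law holds, the implementing stable rules form an interval, whose best element for the workers is computed by two runs of deferred acceptance per worker. In balanced uniformly random markets with $n$ firms and a fixed common quota, the expected fraction of workers who can gain by misreporting to this rule, when the others are truthful, is $O(\ln\ln n/\ln n)$. Under the firm-optimal rule with quota one, that fraction tends to one.
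\end{abstract}

\section{Introduction}

This paper deals with a many-to-one market in which a clearinghouse assigns \emph{workers} to \emph{firms}. The choice functions of the firms are public, substitutable and consistent. Workers submit preference lists, and a \emph{stable rule} returns a matching that is stable for the submitted lists. Since the lists need not be truthful, the outcome may be unstable for the true preferences. A rule \emph{implements the stable correspondence} if, whatever the true preferences, its pure Nash equilibrium outcomes are exactly the truly stable matchings.

\citet{sotomayor2008} proves that the firm-optimal stable rule has this property when firms have responsive preferences, and points out that other stable rules may lack it. \citet[Theorem 2]{jmo} extend her positive result to substitutable choice functions that satisfy the law of aggregate demand (LAD). However, the firm-optimal rule is the worst stable rule for the workers. Under LAD it is also the one they can manipulate most often, while the worker-optimal rule is strategy-proof but may have unstable equilibrium outcomes. We therefore ask which stable rules implement the stable correspondence, and how close to the worker-optimal rule they can be.

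We obtain four results. First, a stable rule implements the stable correspondence if and only if every worker can obtain, by changing her report, each firm that would hire her at the selected matching (Theorem~\ref{thm:general}). The firm-optimal rule always passes this test. Thus the theorem of \citet{jmo} holds without LAD.

Second, under LAD we find all the implementing stable rules explicitly (Theorem~\ref{thm:interval}). We construct a stable rule $\psi^{\star}$ such that a stable rule implements the stable correspondence exactly when it never gives a worker a better partner than $\psi^{\star}$ does. So $\psi^{\star}$ is the best implementing stable rule for the workers, and also the least manipulable one. Without LAD, the implementing stable rules need not form an interval.

Third, the gain from using $\psi^{\star}$ can be large. Take $n$ firms with a fixed quota $q$, $qn$ workers, and independent, uniformly random, complete rankings on both sides. Then $\psi^{\star}$ gives the worker-optimal stable partner to all but an expected fraction $O(\ln\ln n/\ln n)$ of the workers, and only these exceptional workers can profitably deviate from truth-telling (Theorem~\ref{thm:random}). By comparison, for $q=1$, almost every worker can manipulate the firm-optimal rule, and the worker-optimal rule fails to implement the stable correspondence with probability tending to one.

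Fourth, we prove a converse to the theorem of \citet{jmo}. Among stable rules defined for all finite sets of workers and all substitutable and consistent choice functions, only the firm-optimal rule both implements the stable correspondence and is unaffected by workers who list no firm (Theorem~\ref{thm:unique}).

The equilibrium analysis of deferred acceptance goes back to \citet{roth1984} and \citet{galesotomayor}. Besides the two papers discussed above, the closest work is \citet{haeringerklijn}. For responsive priorities, they show that the worker-optimal rule implements the stable correspondence if and only if priorities are acyclic in the sense of \citet{ergin2002}. Our characterization covers every stable rule, and Corollary~\ref{cor:bossy} gives the counterpart of their result under substitutability and LAD. \citet{yazici} studies probabilistic stable rules under these two assumptions.

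Other papers implement the stable correspondence without requiring the mechanism to be a stable rule. Some use general implementation theory \citep{karasonmez,haakeklaus,iwase}, and others use immediate acceptance or related procedures \citep{erginsonmez,jaramillo,romeromedina}. We insist on stable rules, so the outcome is stable both when all workers are sincere and when they play an equilibrium. Finally, the large-market results of \citet{kojimapathak} and \citet{akl} concern markets in which few agents have several stable partners. In the balanced one-to-one market almost all agents do \citep{kmp}, so the choice of the stable rule matters.

Section~\ref{sec:model} contains the model and three auxiliary lemmas. Section~\ref{sec:results} states and proves the four theorems in the order above. Section~\ref{sec:conclusion} concludes.

\section{Model and preliminaries}\label{sec:model}

Let $W$ be a finite set of \emph{workers} and $F$ a finite set of \emph{firms}. Each worker $w$ has a strict preference over $F\cup\{\emptyset\}$, where $\emptyset$ means being unmatched. A firm is \textbf{acceptable} to her if she ranks it above $\emptyset$. Preference profiles are denoted by $P$ or $Q$, and $\mathcal P$ is the set of all profiles. We describe a preference by its ordered list of acceptable firms, such as $(f,g)$, and write $(\,)$ for the empty list. The order of the unacceptable firms in such a preference is fixed arbitrarily.

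Each firm $f$ has a choice function $C_f$, with $C_f(S)\subseteq S$ for $S\subseteq W$. \emph{Throughout the paper}, each $C_f$ is
\begin{itemize}
\item \textbf{substitutable}: $S'\subseteq S$ implies $C_f(S)\cap S'\subseteq C_f(S')$, and
\item \textbf{consistent}: $C_f(S)\subseteq S'\subseteq S$ implies $C_f(S')=C_f(S)$.
\end{itemize}
These properties imply \textbf{path independence}, $C_f(S\cup S')=C_f(C_f(S)\cup S')$. The profile $C=(C_f)_{f\in F}$ satisfies \textbf{LAD} if $|C_f(S')|\le |C_f(S)|$ for all $f$ and $S'\subseteq S$. We assume LAD only where we say so.

A \textbf{matching} $\mu$ gives each worker $w$ a partner $\mu(w)\in F\cup\{\emptyset\}$, and we put $\mu(f)=\{w:\mu(w)=f\}$. We write $\mu\ge_Q\nu$ if every worker $w$ weakly prefers $\mu(w)$ to $\nu(w)$ according to $Q_w$.

\begin{definition}
A matching $\mu$ is \textbf{stable} at $Q$ if
\begin{enumerate}[(i)]
\item no worker $w$ prefers $\emptyset$ to $\mu(w)$,
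\item $C_f(\mu(f))=\mu(f)$ for each firm $f$, and
\item there is no \textbf{blocking pair}, that is, no $(f,w)$ such that $w$ prefers $f$ to $\mu(w)$ and $w\in C_f(\mu(f)\cup\{w\})$.
\end{enumerate}
\end{definition}

Let $S(Q)$ be the set of stable matchings at $Q$. It contains a worker-optimal matching $\mu_W(Q)$ and a firm-optimal matching $\mu_F(Q)$, and
\[
\mu_W(Q)\ge_Q\mu\ge_Q\mu_F(Q)\qquad\text{for all }\mu\in S(Q).
\]
They are computed by the deferred acceptance (DA) algorithm with workers and firms proposing, respectively \citep{galeshapley,blair,hatfieldmilgrom,aygunsonmez}.

For a matching $\mu$ and a profile $Q$, define
\begin{align*}
D_w(\mu)&=\{f\in F: w\in C_f(\mu(f)\cup\{w\})\},\\
A_f(\mu)&=\{v\in W: v\text{ weakly prefers } f\text{ to }\mu(v)\text{ according to }Q_v\}.
\end{align*}
Thus $D_w(\mu)$ is the set of firms that would hire $w$ at $\mu$. It does not depend on $Q$. If $\mu$ satisfies condition (ii) above, then
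\begin{equation}\label{eq:best}
\mu\in S(Q)\iff \mu(w)\text{ is the $Q_w$-best element of }D_w(\mu)\cup\{\emptyset\}\text{ for all }w.
\end{equation}
We also need the firms that would hire $w$ at the firm-optimal stable matching of the market without her:
\[
O_w(Q_{-w})=D_w\bigl(\mu_F((\,),Q_{-w})\bigr).
\]

The next two lemmas collect known facts, which we prove in the form we need. Lemma~\ref{lem:basic}(c) is a version of the comparative statics of \citet{crawford}. Its proof uses the fixed-point method of \citet{adachi}, \citet{fleiner} and \citet{echeniqueoviedo}.

\begin{lemma}\label{lem:basic}
Let $Q\in\mathcal P$.
\begin{enumerate}[(a)]
\item A matching $\mu$ is stable at $Q$ if and only if no worker prefers $\emptyset$ to her partner and $\mu(f)=C_f(A_f(\mu))$ for all $f$. In that case, $f\in D_w(\mu)$ if and only if $w\in C_f(A_f(\mu)\cup\{w\})$.
\item If $\mu,\nu\in S(Q)$ and $\mu\ge_Q\nu$, then $D_w(\nu)\subseteq D_w(\mu)$ for all $w$.
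\item $D_w(\mu_F(Q))\subseteq O_w(Q_{-w})$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu$ be stable. By substitutability, a worker in $C_f(A_f(\mu))\setminus\mu(f)$ would block with $f$. Hence $C_f(A_f(\mu))\subseteq\mu(f)\subseteq A_f(\mu)$, and consistency gives $C_f(A_f(\mu))=C_f(\mu(f))=\mu(f)$. Conversely, if $\mu(f)=C_f(A_f(\mu))$, consistency gives $C_f(S)=\mu(f)$ whenever $\mu(f)\subseteq S\subseteq A_f(\mu)$. This yields conditions (ii) and (iii) of stability. The last assertion follows from path independence.

(b) We have $A_f(\mu)\subseteq A_f(\nu)$ for all $f$. Apply (a) and substitutability.

(c) For $Z\subseteq W\times F$, let $\mu_Z$ give each worker $v$ the $Q_v$-best element of $\{f:(v,f)\in Z\}\cup\{\emptyset\}$, and put
\[
T_Q(Z)=\{(v,f): v\in C_f(A_f(\mu_Z)\cup\{v\})\}.
\]
Enlarging $Z$ shrinks each $A_f(\mu_Z)$, so $T_Q$ is monotone by substitutability.

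Write $D(\mu)=\{(v,f):f\in D_v(\mu)\}$. If $\mu\in S(Q)$, then $\mu_{D(\mu)}=\mu$ by \eqref{eq:best}, so $D(\mu)$ is a fixed point of $T_Q$ by (a). Conversely, let $T_Q(Z)=Z$. A worker $v\in A_f(\mu_Z)$ belongs to $C_f(A_f(\mu_Z))$ if and only if $(v,f)\in Z$, that is, if and only if $\mu_Z(v)=f$. By (a), $\mu_Z$ is stable and $D(\mu_Z)=T_Q(Z)=Z$. So, by (b), the least fixed point of $T_Q$ is $D(\mu_F(Q))$.

This fixed point is reached by iterating $T_Q$ from the empty set. Replacing $Q_w$ by $(\,)$ removes $w$ from every $A_f(\mu_Z)$, and so weakly enlarges $T_Q(Z)$ for every $Z$. Therefore it weakly enlarges the least fixed point, which proves (c).
\end{proof}

\begin{lemma}[\citealp{alkan,fleiner}]\label{lem:lad}
Let $C$ satisfy LAD and let $\mu,\nu\in S(Q)$. Then $\mu$ and $\nu$ match the same workers, and the matching $\lambda$ that gives each worker the worse of her two partners is stable at $Q$.
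\end{lemma}

\begin{proof}
We have $A_f(\lambda)=A_f(\mu)\cup A_f(\nu)$. Let $v\in C_f(A_f(\lambda))$ and, say, $\lambda(v)=\mu(v)$. Then $v\in A_f(\mu)$, so $v\in C_f(A_f(\mu))=\mu(f)$ by substitutability. Thus $C_f(A_f(\lambda))\subseteq\lambda(f)$, and LAD gives
\[
|\lambda(f)|\ge|C_f(A_f(\lambda))|\ge|\mu(f)|.
\]
Every worker matched at $\lambda$ is matched at $\mu$. Summing over $f$, all these inequalities must be equalities. Hence $\lambda$ is stable by Lemma~\ref{lem:basic}(a), and it matches the same workers as $\mu$. The same holds for $\nu$.
\end{proof}

Given $C$, a \textbf{stable rule} $\psi$ selects a matching $\psi(Q)\in S(Q)$ for each $Q\in\mathcal P$. The \textbf{firm-optimal rule} $\psi_F$ selects $\mu_F(Q)$ and the \textbf{worker-optimal rule} $\psi_W$ selects $\mu_W(Q)$. Under $\psi$, worker $w$ \textbf{can obtain} $f$ against $Q_{-w}$ if $\psi(Q'_w,Q_{-w})(w)=f$ for some report $Q'_w$. She can always remain unmatched by reporting $(\,)$.

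\begin{lemma}\label{lem:options}
Let $\psi$ be a stable rule.
\begin{enumerate}[(a)]
\item Against $Q_{-w}$, worker $w$ can obtain every firm in $O_w(Q_{-w})$.
\item If $C$ satisfies LAD, she can obtain no other firm.\footnote{Combining a one-firm report with the invariance of the set of matched workers is a familiar argument; see, for instance, \citet{papai}.}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a firm $f$, and put $Q^0=((\,),Q_{-w})$ and $Q^1=((f),Q_{-w})$.

(a) Let $f\in O_w(Q_{-w})$ and suppose that $\nu=\psi(Q^1)$ leaves $w$ unmatched. Then $\nu\in S(Q^0)$, so $f\in D_w(\mu_F(Q^0))\subseteq D_w(\nu)$ by Lemma~\ref{lem:basic}(b). Thus $(f,w)$ blocks $\nu$ at $Q^1$, a contradiction. Hence $\nu(w)=f$.

(b) Suppose that some report of $w$ leads to a matching $\nu$ with $\nu(w)=f$. By \eqref{eq:best}, $\nu\in S(Q^1)$. If $f\notin O_w(Q_{-w})$, then $\mu_F(Q^0)$ also belongs to $S(Q^1)$, and it leaves $w$ unmatched. This contradicts Lemma~\ref{lem:lad}.
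\end{proof}

\section{Nash Implementation}\label{sec:results}

\subsection{The stable correspondence under substitutability}

A stable rule $\psi$ and a true profile $P$ define a \textbf{game} $(\psi,P)$ whose players are the workers. A profile of reports $Q$ is a \textbf{Nash equilibrium} if no worker $w$ has a report $Q'_w$ with $\psi(Q'_w,Q_{-w})(w)\,P_w\,\psi(Q)(w)$.

\begin{definition}\label{def:implement}
A stable rule $\psi$ \textbf{implements the stable correspondence} if, for every $P\in\mathcal P$,
\begin{enumerate}[(i)]
\item $\psi(Q)\in S(P)$ whenever $Q$ is a Nash equilibrium of $(\psi,P)$, and
\item every $\mu\in S(P)$ equals $\psi(Q)$ for some Nash equilibrium $Q$ of $(\psi,P)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:general}
Let $C$ be substitutable and consistent. A stable rule $\psi$ implements the stable correspondence if and only if
\begin{equation}\label{eq:A}
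\text{for all $Q$ and $w$, worker $w$ can obtain every firm in $D_w(\psi(Q))$ against $Q_{-w}$.}
\end{equation}
In particular, $\psi_F$ implements the stable correspondence, whether or not $C$ satisfies LAD.
\end{theorem}

The proof uses the same one-firm reports as \citet{jmo}. Lemma~\ref{lem:basic}(a) replaces their appeal to the rural hospital theorem, which is where they need LAD.

\begin{proof}
\textbf{Step 1: every stable rule satisfies Definition~\ref{def:implement}(ii).} Let $\mu\in S(P)$. Put $Q_v=(\mu(v))$ for each matched worker $v$, and $Q_v=(\,)$ for the others. If $\nu\in S(Q)$, then $A_f(\nu)=\mu(f)$ at $Q$, so $\nu(f)=C_f(\mu(f))=\mu(f)$ by Lemma~\ref{lem:basic}(a). Hence $\psi(Q)=\mu$.

Suppose that $w$ changes her report and that the resulting matching $\nu$ assigns her to a firm $f$. At the new profile, $A_f(\nu)=\mu(f)\cup\{w\}$. Therefore $w\in\nu(f)=C_f(\mu(f)\cup\{w\})$, that is, $f\in D_w(\mu)$. Since $\mu\in S(P)$, \eqref{eq:best} shows that she truly prefers neither $f$ nor $\emptyset$ to $\mu(w)$. So $Q$ is a Nash equilibrium.

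\textbf{Step 2: \eqref{eq:A} implies Definition~\ref{def:implement}(i).} Let $Q$ be a Nash equilibrium of $(\psi,P)$ and $\mu=\psi(Q)$. Each worker $w$ can obtain every element of $D_w(\mu)\cup\{\emptyset\}$, so $\mu(w)$ is the $P_w$-best element of this set. Also, $C_f(\mu(f))=\mu(f)$ for all $f$, because $\mu\in S(Q)$. By \eqref{eq:best}, $\mu\in S(P)$.

\textbf{Step 3: Definition~\ref{def:implement}(i) implies \eqref{eq:A}.} Let $\mu=\psi(Q)$ and suppose that $w$ cannot obtain some $f\in D_w(\mu)$ against $Q_{-w}$. Then $f\neq\mu(w)$. Let $P_w$ rank $f$ first and $\mu(w)$ second, and let $P_v$ rank $\mu(v)$ first for $v\ne w$. Then $Q$ is a Nash equilibrium of $(\psi,P)$, but $(f,w)$ blocks $\mu$ at $P$.

Finally, $\psi_F$ satisfies \eqref{eq:A} by Lemmas~\ref{lem:basic}(c) and~\ref{lem:options}(a).
\end{proof}

\subsection{The implementing rules under LAD}

Condition \eqref{eq:A} links the choices of a rule at different profiles. Under LAD these links disappear. By Theorem~\ref{thm:general} and Lemma~\ref{lem:options}, a stable rule $\psi$ then implements the stable correspondence if and only if
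\begin{equation}\label{eq:B}
D_w(\psi(Q))\subseteq O_w(Q_{-w})\qquad\text{for all $Q$ and $w$.}
\end{equation}
To solve \eqref{eq:B}, we let one worker at a time apply first to all the firms that she cannot obtain.

\begin{definition}
Given $Q$ and $w$, let $Q^w$ be the following profile. Worker $w$ ranks the firms outside $O_w(Q_{-w})$ first, in any order, followed by the elements of $O_w(Q_{-w})\cup\{\emptyset\}$ in the order $Q_w$. The other workers report $Q_{-w}$. The rule $\boldsymbol{\psi^{\star}}$ is given by
\[
\psi^{\star}(Q)(v)=\text{the $Q_v$-worst element of }\{\mu_W(Q^w)(v): w\in W\}.
\]
\end{definition}

For each $w$, one run of firm-proposing DA gives $O_w(Q_{-w})$ and one run of worker-proposing DA gives $\mu_W(Q^w)$. So $2|W|$ runs suffice to compute $\psi^{\star}(Q)$.

\begin{theorem}\label{thm:interval}
Let $C$ be substitutable and consistent, and satisfy LAD. Then $\psi^{\star}$ is a stable rule, and a stable rule $\psi$ implements the stable correspondence if and only if
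\[
\psi^{\star}(Q)\ge_Q\psi(Q)\qquad\text{for all }Q\in\mathcal P.
\]
\end{theorem}

\begin{proof}
Fix $Q$ and write $O_w=O_w(Q_{-w})$. We first show that, for each $w$,
\begin{equation}\label{eq:SQw}
S(Q^w)=\{\mu\in S(Q): D_w(\mu)\subseteq O_w\}.
\end{equation}
Let $\mu\in S(Q^w)$. Some stable rule selects $\mu$ at $Q^w$, so $\mu(w)\in O_w\cup\{\emptyset\}$ by Lemma~\ref{lem:options}(b). At $Q^w$, worker $w$ therefore prefers every firm outside $O_w$ to $\mu(w)$, and stability forces $D_w(\mu)\subseteq O_w$. Moreover, her two preferences agree on $O_w\cup\{\emptyset\}$. By \eqref{eq:best}, a matching with $D_w(\mu)\subseteq O_w$ is thus stable at $Q^w$ if and only if it is stable at $Q$. This proves \eqref{eq:SQw}.

In particular, every $\mu_W(Q^w)$ belongs to $S(Q)$. Repeated use of Lemma~\ref{lem:lad} gives $\psi^{\star}(Q)\in S(Q)$.

Next, for $\mu\in S(Q)$ we claim that
\begin{equation}\label{eq:iff}
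D_w(\mu)\subseteq O_w\iff \mu_W(Q^w)\ge_Q\mu .
\end{equation}
If $D_w(\mu)\subseteq O_w$, then $\mu\in S(Q^w)$, so $\mu_W(Q^w)\ge_{Q^w}\mu$. Both partners of $w$ lie in $O_w\cup\{\emptyset\}$, so the comparison also holds at $Q$. Conversely, if $\mu_W(Q^w)\ge_Q\mu$, then Lemma~\ref{lem:basic}(b) and \eqref{eq:SQw} give $D_w(\mu)\subseteq D_w(\mu_W(Q^w))\subseteq O_w$.

The right side of \eqref{eq:iff} holds for all $w$ exactly when $\psi^{\star}(Q)\ge_Q\mu$. The theorem now follows from \eqref{eq:B}.
\end{proof}

Worker $w$ \textbf{can manipulate} $\psi$ at $P$ if she gains from some misreport when the others report $P_{-w}$. Under LAD, no worker can ever manipulate $\psi_W$ \citep[Theorem 11]{hatfieldmilgrom}. The next corollary applies the link between welfare and manipulability used by \citet{galesotomayor} and \citet{pathaksonmez}.

\begin{corollary}\label{cor:manip}
Let $C$ satisfy LAD. Worker $w$ can manipulate a stable rule $\psi$ at $P$ if and only if $\psi(P)(w)\ne\mu_W(P)(w)$. Consequently, a worker who can manipulate $\psi^{\star}$ at $P$ can manipulate, at $P$, every stable rule that implements the stable correspondence.
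\end{corollary}

\begin{proof}
By Lemma~\ref{lem:options}, under every stable rule the set of outcomes that $w$ can obtain is $O_w(P_{-w})\cup\{\emptyset\}$. Since she cannot manipulate $\psi_W$, the best of them is $\mu_W(P)(w)$. This proves the first assertion. For the second, an implementing stable rule $\psi$ satisfies $\mu_W(P)\ge_P\psi^{\star}(P)\ge_P\psi(P)$.
\end{proof}

A rule is \textbf{non-bossy} if a change in one worker's report that leaves her partner unchanged leaves the whole matching unchanged.

\begin{corollary}\label{cor:bossy}
Let $C$ satisfy LAD. The following are equivalent: (a) every stable rule implements the stable correspondence; (b) $\psi_W$ does; (c) $\psi_W$ is non-bossy.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:interval}, (a) and (b) both say that $\psi^{\star}=\psi_W$. Recall that $\mu_W(Q)(w)$ is the $Q_w$-best element of $O_w(Q_{-w})\cup\{\emptyset\}$. Hence $\mu_W(Q^w)(w)=\mu_W(Q)(w)$. If (c) holds, it follows that $\mu_W(Q^w)=\mu_W(Q)$ for all $w$, and so $\psi^{\star}=\psi_W$.

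Assume (b). Let $Q'=(Q'_w,Q_{-w})$, $\mu=\mu_W(Q)$ and $\mu'=\mu_W(Q')$, with $\mu(w)=\mu'(w)$. Then $\mu(w)$ is the $Q'_w$-best element of $O_w(Q_{-w})\cup\{\emptyset\}$, and this set contains $D_w(\mu)$ by \eqref{eq:B}. By \eqref{eq:best}, $\mu\in S(Q')$, so every $v\ne w$ weakly prefers $\mu'$ to $\mu$. Exchanging $Q$ and $Q'$ gives the reverse comparison. Thus $\mu=\mu'$.
\end{proof}

In the following examples, ``$f:a,b$'' means that $f$ hires the first available worker on that list and nobody else.

\begin{example}[$\psi^{\star}$ can differ from both $\psi_F$ and $\psi_W$]
Let $W=\{a,b,e\}$ and
\[
f:a,e,b,\qquad g:b,a,\qquad h:e,b.
\]
Let $Q_a=(g,f)$, $Q_b=(f,g)$ and $Q_e=(h)$. Let $Q'$ differ from $Q$ only in that $Q'_b=(h,f,g)$. At both profiles the stable matchings are $\mu_F=\{fa,gb,he\}$ and $\mu_W=\{fb,ga,he\}$. We have $D_a(\mu_W)=D_b(\mu_W)=\{f,g\}$ and $D_e(\mu_W)=\{f,h\}$. At both profiles $O_a=O_b=\{f,g\}$, whereas $O_e(Q_{-e})=\{h\}$ and $O_e(Q'_{-e})=\{f,h\}$. By \eqref{eq:iff}, $\psi^{\star}(Q)=\mu_F$ and $\psi^{\star}(Q')=\mu_W$.
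\end{example}

\begin{example}[Without LAD there need not be an interval]
Let $W=\{a,b,x\}$ and $F=\{g,h\}$, with $h:a,x$. Let $C_g(S)=\{x\}$ if $x\in S$, and $C_g(S)=S$ otherwise. This choice function is substitutable and consistent but violates LAD. Consider two profiles in which $a$ reports $(g,h)$ and $x$ reports $(h,g)$. In $Q^0$ worker $b$ reports $(\,)$, and in $Q^1$ she reports $(g)$. At both profiles $\mu_W$ gives every worker her first choice, with $D_a=D_x=\{g,h\}$ and $D_b=\{g\}$.

Let $\psi'$ select $\mu_W$ at $Q^0$ and $Q^1$, and $\mu_F$ elsewhere. Condition \eqref{eq:A} holds wherever $\mu_F$ is selected, by Lemmas~\ref{lem:basic}(c) and~\ref{lem:options}(a). It also holds at $Q^0$ and $Q^1$: worker $a$ obtains $h$ by reporting $(h)$, worker $x$ obtains $g$ by reporting $(g)$, and $b$ obtains $g$ at $Q^1$. So $\psi'$ implements the stable correspondence.

Let $\psi''$ select $\mu_W$ at $Q^0$ and $\mu_F$ elsewhere. The matching $\{gx,ha\}$ is stable whatever $b$ reports against $Q^0_{-b}$, so $\mu_F$ always leaves her unmatched there. Hence she cannot obtain $g$ under $\psi''$, and \eqref{eq:A} fails at $Q^0$. Yet $\psi''$ lies between the implementing rules $\psi_F$ and $\psi'$.
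\end{example}

\subsection{Large random markets}

Fix an integer $q\ge1$. The \textbf{balanced random market} has $n$ firms and $qn$ workers. Each worker finds all firms acceptable and ranks them uniformly at random. Each firm has a uniformly random priority order over $W$ and chooses the $\min\{q,|S|\}$ highest workers of any set $S$. All orders are independent. These choice functions are substitutable and consistent and satisfy LAD, so $\psi^{\star}$ implements the stable correspondence for every realization of the priorities.

\begin{theorem}\label{thm:random}
In the balanced random market with fixed quota $q$ and preference profile $P$,
\[
\frac1{qn}\,\mathbb E\,\bigl|\{v\in W:\psi^{\star}(P)(v)\ne\mu_W(P)(v)\}\bigr|=O\!\left(\frac{\ln\ln n}{\ln n}\right)\qquad\text{as }n\to\infty .
\]
The same bound holds for the expected fraction of workers who can manipulate $\psi^{\star}$ at $P$.
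\end{theorem}

The idea is that each $\mu_W(P^w)$ contains a firm that has rejected nobody, whereas changing the workforce of a typical firm requires a rejection chain so long that no such firm survives. The chain is the one introduced by \citet{mcvitiewilson}. We generate it with repeated random draws, as in \citet{wilson} and \citet{kmp}.

\begin{proof}
The second assertion follows from the first by Corollary~\ref{cor:manip}. Put $L=\ln n$ and take $n$ large. Implied constants depend only on $q$. In this market every stable matching fills all positions and matches all workers.

We run worker-proposing DA one application at a time. Workers enter in a fixed order, and a new worker enters only when all earlier ones are held by firms. The one worker who has entered and is not held is called \emph{active}. She applies to her best firm not yet tried, and each firm holds its best $q$ applicants so far, or all of them if it has fewer. The outcome is the worker-optimal stable matching, whatever the order of entry. When all firms are acceptable to all workers, the algorithm stops exactly when every firm has had at least $q$ applicants.

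\medskip
\textbf{Step 1: reduction to one firm.} Call a firm $f$ \emph{uncontested} at $\nu$ if no worker $v$ has $f\,P_v\,\nu(v)$. We claim that, for each $w$, the matching $\nu=\mu_W(P^w)$ has an uncontested firm.

All firms are acceptable at $P^w$. The firm that receives the last application in DA at $P^w$ has therefore had exactly $q$ applicants and has rejected nobody. So, at $P^w$, no worker prefers it to her partner. Since $\nu(w)\in O_w(P_{-w})$, every firm that $w$ prefers to $\nu(w)$ at $P$ is also preferred to $\nu(w)$ at $P^w$. This proves the claim.

For a firm $g$, let $E_g$ be the event that some $\nu\in S(P)$ has an uncontested firm and satisfies $\nu(g)\ne\mu_W(P)(g)$. Suppose that $\mu_W(P)(v)=g\ne\psi^{\star}(P)(v)$. Then $\mu_W(P^w)(v)\neq g$ for some $w$, so $E_g$ occurs by the claim and \eqref{eq:SQw}. Each firm accounts for at most $q$ such workers. By symmetry, it suffices to prove $\Pr(E_g)=O(\ln L/L)$ for a fixed $g$.

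\medskip
\textbf{Step 2: a two-phase process.} Phase 1 is DA at $P$. Let $u$ be the lowest-priority worker held by $g$ at its end. In phase 2, $g$ rejects $u$, and from then on rejects every applicant ranked below $u$. The algorithm continues with $u$ active. All other firms are full, so it runs until $g$ accepts a new applicant or the active worker has been rejected by every firm.

We reveal the random orders as they are needed. Let $\xi_1,\xi_2,\dots$ be independent uniform draws from $F$. At time $t$ the active worker applies to $\xi_t$, unless she has applied there before, in which case the draw is \emph{wasted}. If the firm has $k$ earlier applicants, her position among its $k+1$ applicants is uniform, independently of the past and of the draws. Unrevealed parts of the orders are completed uniformly at the end. This produces the correct distribution of the market. The sequence $(\xi_t)$ continues after the process stops. Let $\tau$ be the time at which phase 1 ends, and let $N_f(t)$ be the number of draws of $f$ up to time $t$.

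We claim that, almost surely on $E_g$, phase 2 ends at a time $\tau'>\tau$ such that
\begin{enumerate}[(a)]
\item at time $\tau'$, firm $g$ receives a new applicant who is among its best $q$ applicants so far, and
\item $N_f(\tau')\le q$ for some firm $f$.
\end{enumerate}
Let $\nu$ be as in the definition of $E_g$. By Lemma~\ref{lem:basic}(a), $\nu(g)$ consists of the best $q$ workers of $A_g(\nu)$, a set that contains $\mu_W(P)(g)$. Since $\nu(g)\ne\mu_W(P)(g)$, all members of $\nu(g)$ rank above $u$.

No worker $v$ is ever rejected by $\nu(v)$. Otherwise, consider the first such rejection, by $f=\nu(v)$. It is not caused by the special rule of phase 2, so $f$ holds $q$ workers ranked above $v$. One of them, $z$, is not in $\nu(f)$. She has not been rejected by $\nu(z)$, so she prefers $f$ to $\nu(z)$. Then $(f,z)$ blocks $\nu$, a contradiction.

Hence nobody is rejected by every firm, and phase 2 ends when $g$ accepts a new applicant above $u$. Only $q-1$ earlier applicants to $g$ rank above $u$, which gives (a). Moreover, each worker $v$ applies only to firms that she weakly prefers to $\nu(v)$. So an uncontested firm $f$ receives applications only from $\nu(f)$. It never rejects these workers, so they are never active again, and no draw of $f$ is wasted. This gives (b).

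\medskip
\textbf{Step 3: the time window.} Put
\[
t_0=\lfloor n(L-\ln L)\rfloor,\qquad t_1=\lceil n(L+(q+1)\ln L)\rceil,\qquad t_2=\lceil4nL\rceil .
\]
The number $X$ of firms not drawn by time $t_0$ has mean $n(1-1/n)^{t_0}=(1+o(1))L$. Its variance is at most its mean, because $1-2/n\le(1-1/n)^2$. By Chebyshev's inequality,
\begin{equation}\label{eq:t0}
\Pr(\tau\le t_0)\le\Pr(X=0)=O(1/L).
\end{equation}
Each $N_f(t)$ is binomial with parameters $t$ and $1/n$. So, for $t\in\{t_1,t_2\}$,
\begin{equation}\label{eq:t1}
\Pr\Bigl(\min_fN_f(t)\le q\Bigr)\le n\sum_{j=0}^q(t/n)^je^{-(t-j)/n}=O\bigl(nL^qe^{-t/n}\bigr).
\end{equation}
This bound is $O(1/L)$ for $t=t_1$ and $O(n^{-2})$ for $t=t_2$.

\medskip
\textbf{Step 4: with probability $1-O(1/n)$, no worker makes more than $L^3$ applications in phase 1.} In phase 1, a draw of $f$ can be wasted only after $f$ is full. So $\tau>t_2$ implies $N_f(t_2)<q$ for some $f$, which has probability $O(n^{-2})$ by \eqref{eq:t1}. Let $K=\lceil12L\rceil$. Then
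\[
\Pr(N_f(t_2)\ge K)\le2^{-K}\,\mathbb E\,2^{N_f(t_2)}\le2^{-K}e^{t_2/n}=O(n^{-3}).
\]
Thus, for any order of entry, with probability $1-O(n^{-2})$ every firm has fewer than $K$ applicants in phase 1.

Fix a worker $v$. Her number of applications in phase 1 is her rank of $\mu_W(P)(v)$, so to bound it we may let her enter last. When she enters, exactly one firm $f^{\circ}$ has a vacancy, and phase 1 ends at the next draw of $f^{\circ}$. Suppose that $v$ applies to a firm $f$ with fewer than $K$ earlier applicants. If $f=f^{\circ}$, this is her last application. Otherwise she is accepted with probability at least $1/K$, and then, with probability $1/2$, $f^{\circ}$ is drawn before $f$ is drawn again. Given the past, such an application is therefore her last one in phase 1 with probability at least $1/(2K)$. The probability that she makes more than $L^3$ applications is at most
\[
O(n^{-2})+\Bigl(1-\frac1{2K}\Bigr)^{\lfloor L^3\rfloor}=O(n^{-2}).
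\]
A union bound over the $qn$ workers completes the step.

\medskip
\textbf{Step 5: firm $g$ has many applicants by time $t_0$.} Return to the original order of entry. Call the draw at a time $t\le\min\{\tau,t_0\}$ \emph{bad} if it is wasted and the active worker has made at most $L^3$ applications. Each draw is bad with probability at most $L^3/n$, so the expected number of bad draws is at most $L^4$. Phase 1 treats the firms symmetrically, so the expected number of bad draws of $g$ is at most $L^4/n$. Together with Step 4, this shows that some draw of $g$ is wasted by time $\min\{\tau,t_0\}$ with probability $O(L^4/n)$.

Also, $N_g(t_0)$ has mean $(1+o(1))L$ and variance at most $L$, so $\Pr(N_g(t_0)<L/2)=O(1/L)$. Therefore
\begin{equation}\label{eq:many}
\Pr(\tau>t_0\text{ and $g$ has fewer than $L/2$ applicants by time $t_0$})=O(1/L).
\end{equation}

\medskip
\textbf{Step 6: conclusion.} Discard the events in \eqref{eq:t0}, in \eqref{eq:t1} with $t=t_1$, and in \eqref{eq:many}. Their total probability is $O(1/L)$. Outside them, $E_g$ implies $t_0<\tau'\le t_1$ by Step 2(b). By Step 2(a), there is then a time $t\in(t_0,t_1]$ at which $g$ has at least $L/2$ earlier applicants and receives a new one who ranks among its best $q$. For a given $t$, this has probability at most $(1/n)(2q/L)$. Hence
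\[
\Pr(E_g)\le(t_1-t_0)\frac{2q}{nL}+O(1/L)=O\!\left(\frac{\ln L}{L}\right).\qedhere
\]
\end{proof}

\begin{remark}
For $q=1$, neither classical rule combines implementation with vanishing manipulability. \citet{kmp} prove that, for any $c<1/2$, a given agent has at least $c\ln n$ stable partners with probability tending to one. By Corollary~\ref{cor:manip}, the expected fraction of workers who can manipulate $\psi_F$ thus tends to one.

As for $\psi_W$, fix firms $f$ and $g$. Suppose that $f$ ranks three workers in the order $a,e,b$ and that $g$ ranks $b$ above $a$. Let $Q_a=(g,f)$ and $Q_b=(f,g)$, and let all other lists be empty. Then $f\in D_e(\mu_W(Q))\setminus O_e(Q_{-e})$, so \eqref{eq:B} fails. Each of $\lfloor n/3\rfloor$ disjoint ordered triples has this pattern independently with probability $1/12$. So $\psi_W$ implements the stable correspondence with probability at most $(11/12)^{\lfloor n/3\rfloor}$.
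\end{remark}

\subsection{A characterization of the firm-optimal rule}

In the last remark, the priority of worker $e$ restricts the outcome although she lists no firm. We now show that only the firm-optimal rule avoids this kind of dependence.

Fix $F$ and let $W$ range over the finite subsets of an infinite population. A \textbf{general stable rule} specifies a stable rule for every $W$ and every substitutable and consistent profile $C$ on $W$. It \textbf{ignores inactive workers} if deleting a worker who finds no firm acceptable, and restricting the choice functions to the remaining workers, never changes the partners of the others.

\begin{theorem}\label{thm:unique}
The firm-optimal rule is the only general stable rule that ignores inactive workers and implements the stable correspondence for every $(W,C)$. The same is true if only profiles $C$ satisfying LAD are admitted.
\end{theorem}

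\begin{proof}
Inactive workers do not affect the set of stable matchings, so the firm-optimal rule has both properties by Theorem~\ref{thm:general}. Suppose that $\psi$ has both properties and that, in some market $(W,C,Q)$, it does not select $\mu=\mu_F(Q)$. Let $M$ be the set of workers matched at $\mu$, and fix a new worker $w'$, a \emph{copy}, for each $w\in M$.

For $J\subseteq M$, add the copies of the workers in $J$. Firm $\mu(w)$ will treat $w'$ as a replacement for $w$ when $w$ is unavailable, and no other firm will hire $w'$. Formally, put
\begin{align*}
\pi_f(S)&=(S\cap W)\cup\{w\in\mu(f):w'\in S\},\\
C^J_f(S)&=\bigl(C_f(\pi_f(S))\cap S\bigr)\cup\{w':w\in C_f(\pi_f(S))\setminus S\}.
\end{align*}
An original worker $w\in S$ is chosen if and only if $w\in C_f(\pi_f(S))$. A copy $w'\in S$ is chosen if and only if $\mu(w)=f$, $w\notin S$ and $w\in C_f(\pi_f(S))$. Since $\pi_f$ is monotone, $C^J_f$ is substitutable. If $C^J_f(S)\subseteq S'\subseteq S$, then $C_f(\pi_f(S))\subseteq\pi_f(S')\subseteq\pi_f(S)$, so $C_f(\pi_f(S'))=C_f(\pi_f(S))$. A member of this set lies in $S'$ exactly when it lies in $S$, so $C^J_f$ is consistent. Finally, $|C^J_f(S)|=|C_f(\pi_f(S))|$, so LAD is preserved.

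A \emph{$J$-extension} is a market with choice functions $C^J$ in which the original workers report $Q$ and each copy $w'$ reports any preference for which $\mu(w)$ is acceptable. We regard $\mu$ as a matching of this market that leaves the copies unmatched.

\medskip
\textbf{Claim 1: $\mu$ is the firm-optimal stable matching of every $J$-extension.} No firm would hire a copy at $\mu$, so $\mu$ is stable. The firm-optimal stable matching $\lambda$ of the extension is weakly worse than $\mu$ for all workers, and so leaves the copies unmatched. Hence $\lambda$ is stable in the original market, and $\lambda\ge_Q\mu$. Thus $\lambda=\mu$.

\medskip
\textbf{Claim 2: if $\nu$ is stable in a $J$-extension and agrees with $\mu$ on $M\setminus J$, then $\nu=\mu$.} Each copy $w'$ is unmatched or matched to $\mu(w)$, so it belongs to $A_{\mu(w)}(\nu)$. Hence $\mu(f)\subseteq\pi_f(A_f(\nu))$ for all $f$. Let $v\in W$ be matched to a firm $f$ at $\nu$. By Lemma~\ref{lem:basic}(a), $v\in C_f(\pi_f(A_f(\nu)))$, and substitutability gives $f\in D_v(\mu)$. By \eqref{eq:best}, every original worker therefore weakly prefers $\mu$ to $\nu$. By Claim 1, $\nu$ and $\mu$ agree on $W$. A firm never hires a worker together with her copy, so the copies are unmatched and $\nu=\mu$.

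\medskip
Let $J$ be a maximal subset of $M$ such that $\psi$ selects a matching $\nu\ne\mu$ in some $J$-extension. Such a set exists because the empty set qualifies. By Claim 2, there is $w\in M\setminus J$ with $\nu(w)\ne f$, where $f=\mu(w)$. By Claim 1 and Lemma~\ref{lem:basic}(b), $f\in D_w(\mu)\subseteq D_w(\nu)$. That is, $w\in C_f(\pi_f(\nu(f))\cup\{w\})$.

Now add $w'$ with an empty list, and use the choice functions $C^{J\cup\{w\}}$, which extend $C^J$. Since $\psi$ ignores inactive workers, it still selects $\nu$. As $w\notin\nu(f)$, we have $f\in D_{w'}(\nu)$. By Theorem~\ref{thm:general}, some report of $w'$ gives her $f$, and this report must list $f$ as acceptable. We obtain a $(J\cup\{w\})$-extension in which $\psi$ does not select $\mu$. This contradicts the maximality of $J$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Substitutability and consistency suffice for the firm-optimal rule to implement the stable correspondence when only workers are strategic. The role of LAD is different: it makes the implementing stable rules an interval from $\psi_F$ to $\psi^{\star}$. In balanced uniformly random markets with a fixed quota, $\psi^{\star}$ keeps exact implementation and can be manipulated by only a vanishing expected fraction of the workers. This does not make truth-telling an exact equilibrium, since the remaining workers may still gain from a misreport.

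Two questions are left open. Without LAD, it would be useful to describe, profile by profile, the stable matchings that some implementing stable rule can select. We also do not know whether the fraction in Theorem~\ref{thm:random} still vanishes when only the workers' preferences are random and the priorities are arbitrary.

\end{document}
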